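# Value-at-Risk Learning from Multiple Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multi-distribution learning* (MDL) trains one classifier for $k$ data sources that can be sampled on demand. For VC dimension $d$, minimizing the worst error over the sources to accuracy $\varepsilon$ takes $\tilde\Theta((d+k)/\varepsilon^2)$ examples. This paper determines the cost of minimizing the *value-at-risk* (VaR) instead, that is, the worst error after $m$ outlying sources are set aside. For every fixed $m$, the agnostic sample complexity is
$$\tilde\Theta\!\left(\frac{k+d\min\{k,\varepsilon^{-m}\}}{\varepsilon^2}\right).$$
For growing $m$, the same formula holds with the base $1/\varepsilon$ determined up to a factor $O(\log k)$. The upper bound extends the lacing values of Nguyen et al. (2021) from single sources to mixtures. The lower bound applies to all learners, including randomized and improper ones.

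## 1. Introduction

Suppose that one classifier must serve $k$ data sources, and that the learner chooses which source supplies each training example. Learning every source accurately costs about $kd/\varepsilon^2$ examples for a class of VC dimension $d$. Collaboration removes almost all of the factor $k$. Blum et al. (2017) showed this for noiseless labels. The agnostic case was studied by Haghtalab et al. (2022) and posed as an open problem for VC classes by Awasthi et al. (2023). Zhang et al. (2024) resolved it with $\tilde O((d+k)/\varepsilon^2)$ examples, and Peng (2024) concurrently came within a subpolynomial factor of that bound.

These results control the *largest* error over the sources, so one bad source can make them vacuous. For example, if one hospital in a consortium records its labels at random, then every classifier has worst error at least $1/2$, and coin flipping is optimal. There are two natural remedies: (a) give each source its own classifier, or (b) keep one classifier and disregard its $m$ largest errors.

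Qiao (2018) asked whether a few outliers destroy the savings from collaboration. For remedy (a) with noiseless truthful sources, he proved that they do not: when $k=O(d)$, the overhead relative to a single source is $O(m+\log k)$. Deng and Qiao (2024) obtained related bounds for several labeling functions. Qiao also showed that a single classifier cannot be guaranteed to serve precisely the truthful sources. Remedy (b) is an attainable substitute. Its objective is the *value-at-risk* (VaR) of the error, which Eastwood et al. (2022) advocated for domain generalization.

In this paper, we answer Qiao's question for remedy (b) in the agnostic setting. To our knowledge, no upper bound better than $O(k(d+\log k)/\varepsilon^2)$ was known there, even for $m=1$. Nor was any lower bound known to grow faster than linearly in $m$. The closest result is the $\Omega(kd/\varepsilon^2)$ bound of Zhang et al. (2024) for deterministic proper learners at $m=0$, which randomized predictors circumvent.

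Our starting point is the work of Nguyen et al. (2021) on Bayesian optimization of VaR. They bound the difference between two VaRs by the difference between two function values at one environment, called a *lacing value*. We adapt this idea to MDL and obtain the following results.

**Firstly**, we define *lacing mixtures* and show how to find one (Section 3). The resulting learner uses $\tilde O((k+d\min\{k,(8/\varepsilon)^m\})/\varepsilon^2)$ examples.

**Secondly**, we prove a matching lower bound for every fixed $m$ (Section 4.1). When $k\ge1/\varepsilon$, one outlier already turns $d/\varepsilon^2$ into $d/\varepsilon^3$. With $\lceil\log_2k\rceil$ outliers, $d\gtrsim\log k$ and $\varepsilon\lesssim1/\log k$, the complexity is $\Theta(kd/\varepsilon^2)$, so collaboration saves nothing.

**Lastly**, we let the learner disregard $b$ times as many sources as the benchmark (Section 4.2). For large $k$, this only changes the base from $1/\varepsilon$ to $1/(b\varepsilon)$.

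## 2. Problem Statement and Background

Let $\mathcal D_1,\dots,\mathcal D_k$ be unknown distributions on $\mathcal X\times\{\pm1\}$. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a known class satisfying the usual measurability conditions. A *predictor* is any $f:\mathcal X\to[-1,1]$; it outputs $+1$ at $x$ with probability $(1+f(x))/2$. Its *score* and *error* on source $z$ are
$$S_z(f)\triangleq\mathbb E_{\mathcal D_z}[yf(x)],\qquad L_z(f)\triangleq(1-S_z(f))/2 .$$
For a probability vector $w$ on $[k]$, put $L_w\triangleq\sum_zw(z)L_z$.

Let $V_m(f)$ be the $(m+1)$-th largest of $L_1(f),\dots,L_k(f)$. This is the VaR of $L_Z(f)$ at level $1-m/k$ for uniform $Z$. It changes by at most $\eta$ if each error changes by at most $\eta$. The benchmark is $\mathrm{OPT}_m\triangleq\inf_{h\in\mathcal H}V_m(h)$.

A learner adaptively selects sources and receives an independent example for each selection. Given an integer $b\ge1$ with $bm<k$, it *succeeds* if it returns $f$ with
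$$V_{bm}(f)\le\mathrm{OPT}_m+\varepsilon .$$
Let $n_b^*=n_b^*(d,k,m,\varepsilon)$ be the least $n$ with the following property: every class of VC dimension at most $d$ has a learner that, on every instance, requests at most $n$ examples and succeeds with probability at least $2/3$. Our main object is $n^*\triangleq n_1^*$. Standard MDL is the case $m=0$.

Throughout, $k\ge4$, $d\ge1$ and $0<\varepsilon\le1/64$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\ln(kd/\varepsilon)$.

We use two classical facts about classes of VC dimension at most $d$ (Anthony and Bartlett, 1999).

- **(F1)** The class has at most $(n+1)^d$ restrictions to any $n$ points.
- **(F2)** Given $C(d+\ln(1/\delta))/\eta^2$ examples from one distribution, all its empirical errors are within $\eta$ of the true errors with probability at least $1-\delta$.

Applying (F2) to each source and minimizing the empirical $V_m$ gives the baseline
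$$n_b^*\le Ck(d+\ln k)/\varepsilon^2 .\tag{1}$$

## 3. MDL of VaR

We first assume that $\mathcal H$ has at most $\Pi$ restrictions to the union of the supports of the sources. The proof of Theorem 1 removes this assumption. Fix a minimizer $h_*\in\mathcal H$ of $V_m$, and let $E_*$ consist of $m$ sources with the largest errors under $h_*$.

### 3.1 From Lacing Values to Lacing Mixtures

Algorithms for standard MDL return an average of many hypotheses. One might try to run such an algorithm and ignore the $m$ worst sources in each round. The obstacle is that VaR is not convex.

**Example 1.** Take $m=1$ and two points $x,x'$. Source 1 always returns $(x,+1)$, source 2 always returns $(x,-1)$, and all others return $(x',+1)$. Both classifiers with $h(x')=+1$ have $V_1=0$, but their average has $V_1=1/2$.

So the excluded sources must be fixed before averaging. Lacing tells us when they have been chosen well enough.

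For any $f$ and $h$, at least $k-m$ sources satisfy $L_z(h)\le V_m(h)$, and at least $m+1$ satisfy $L_z(f)\ge V_m(f)$. Some $z$ satisfies both, and then $V_m(f)-V_m(h)\le L_z(f)-L_z(h)$. This is the lacing value of Nguyen et al. (2021), with two error profiles in place of their confidence bounds.

A shared classifier may have to compromise between sources, so it need not be nearly optimal on any one of them. It can, however, be nearly optimal on a mixture.

**Definition 1 (Lacing mixtures).** A probability vector $w$ is a *$\xi$-lacing mixture* for $(f,h)$ if
$$L_w(h)\le V_m(h)+\xi\quad\text{and}\quad V_{bm}(f)\le L_w(f)+\xi .$$

**Definition 2 (Equilibria).** A pair $(f,w)$ is a *$\xi$-equilibrium outside $E\subsetneq[k]$* if $f$ is a convex combination of members of $\mathcal H$, $w(E)=0$, and
$$\max_{z\notin E}L_z(f)\le\min_{h\in\mathcal H}L_w(h)+\xi .$$

**Lemma 1.** Let $(f,w)$ be a $\xi$-equilibrium outside $E$, where $|E|\le bm$. If $w(E_*)\le\xi$, then $w$ is a $\xi$-lacing mixture for $(f,h_*)$, and $V_{bm}(f)\le\mathrm{OPT}_m+3\xi$.

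Appendix A gives the proof. The lemma is also useful when lacing fails: a source drawn from $w$ is then a new member of $E_*$ with probability more than $\xi$.

### 3.2 Computing Equilibria from Shared Examples

We need equilibria for many sets $E$, and we want to avoid paying $k/\varepsilon^2$ for each. All computations therefore share one *pool*. It consists of an i.i.d. sequence from each source, whose entries are requested only when first read. Given $\eta\in(0,1)$, set
$$M\triangleq\left\lceil\frac{2(1+\ln(20\Pi))}{\eta^2}\right\rceil,\qquad n_0\triangleq\left\lceil\frac{2\ln(3k(M+1))}{\eta^2}\right\rceil .$$
Let $\hat L_{z,n}$ be the empirical error on the first $n$ pool examples of source $z$, and define
$$\hat L_w(h)\triangleq\sum_zw(z)\,\hat L_{z,\;n_0+\lceil Mw(z)\rceil}(h).$$

**Lemma 2.** With probability at least $19/20$, the pool is *accurate*: $|\hat L_w(h)-L_w(h)|\le\eta$ for all $h\in\mathcal H$ and all $w$.

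Given $\delta\in(0,1)$, put $T\triangleq\lceil\ln(k/\delta)/\eta^2\rceil$. A *feedback set* $F$ holds $T$ further examples from each source. The routine $\mathrm{Solve}(E,F)$ performs these steps for $t=1,\dots,T$:

1. Set $w_t(z)\propto\exp(\eta\sum_{\tau<t}\ell_\tau(z))$ for $z\notin E$, and $w_t(z)=0$ for $z\in E$.
2. Let $h_t$ minimize $\hat L_{w_t}$ over $\mathcal H$, breaking ties by a fixed rule.
3. Let $\ell_t(z)$ be the 0–1 loss of $h_t$ on the $t$-th example of source $z$ in $F$.

It returns $f=\frac1T\sum_th_t$ and $w=\frac1T\sum_tw_t$.

**Lemma 3.** Fix an accurate pool and a set $E\subsetneq[k]$. Over the draw of $F$:

(i) the output is a $6\eta$-equilibrium outside $E$ with probability at least $1-\delta$;

(ii) $\mathbb E\sum_z\max_{t\le T}w_t(z)\le W\triangleq2+2(\lceil\log_2T\rceil+1)^2(\ln k+6\eta^2T)$.

These lemmas are proved in Appendices B and C. Playing Hedge against best responses goes back to Freund and Schapire (1999). Reusing examples and bounding $\sum_z\max_tw_t(z)$ are ideas of Zhang et al. (2024). Their allocation has $M=\tilde\Theta((d+k)/\varepsilon^2)$, whereas we need $M=\tilde O(d/\varepsilon^2)$, so we give a separate analysis.

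### 3.3 The Selection Strategy for the Excluded Sources

We cannot test whether a mixture laces, because $h_*$ is unknown. Algorithm 1 therefore keeps every candidate, always continues by excluding sources drawn from the mixture, and validates at the end. This branching is in the tradition of optimization with few violated constraints (Matoušek, 1995) and randomized search trees (Becker et al., 2000).

> **Algorithm 1: V-Hedge**
>
> 1. Set $\eta=\varepsilon/22$, $R=\lceil3(8/(b\varepsilon))^m\rceil$ and $\delta=1/(20R(m+1))$.
> 2. Draw independent feedback sets $F_0,\dots,F_m$.
> 3. Perform $R$ trials. Each starts from $E=\emptyset$ and, for $i=0,\dots,m$:
>    - computes $(f,w)=\mathrm{Solve}(E,F_i)$ and stores $f$;
>    - if $i<m$, adds $b$ independent draws from $w$ to $E$.
> 4. Draw $T$ fresh examples from each source. Return the stored predictor with the smallest empirical $V_{bm}$ on them.

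**Theorem 1 (Upper bound).** If $1\le b\le1/\varepsilon$ and $bm<k$, then
$$n_b^*\le\frac{C\ln^5(kd/\varepsilon)}{\varepsilon^2}\left(k+d\min\left\{k,\left(\frac8{b\varepsilon}\right)^m\right\}\right).$$

Appendix D gives the proof.

**Computational Complexity.** We use V-Hedge when $(8/(b\varepsilon))^m\le k$, and the baseline (1) otherwise. In the first case, the class is accessed only through $R(m+1)T=\tilde O(k/\varepsilon^2)$ weighted empirical risk minimizations.

## 4. Lower Bounds

### 4.1 A Hard Instance with Gates and Tests

We first describe the idea for $m=1$. There are $\Theta(1/\varepsilon)$ sources called *gates*, and equally many called *tests*. Violating gate $a$ lets a predictor pass every test except test $a$. This uses up the one permitted outlier, so test $a$ must be passed in another way. That is possible for only one value of $a$, whose test carries a weak signal from a hidden parity. Checking one test for this signal costs $\Omega(d/\varepsilon^2)$ examples.

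The general instance has nonnegative integer parameters $U,j,j',s,D$ with
$$j\le m,\qquad j\le j'<U\le\frac{s+1}{32\varepsilon},\qquad D\ge16,\qquad k\ge m-j+U+\binom U{j'} .\tag{2}$$

**The Class.** Let $\mathcal X$ be the disjoint union of $\{x_0\}$, $[U]$ and $\mathbb F_2^D$. For a $j$-subset $\sigma\subseteq[U]$ and $\theta\in\mathbb F_2^D$, define $h_{\sigma,\theta}$ to be

- $+1$ on $x_0$ and on $[U]\setminus\sigma$;
- $-1$ on $\sigma$;
- $\chi_\theta(x)\triangleq(-1)^{\langle\theta,x\rangle}$ on $\mathbb F_2^D$.

A shattered set omits $x_0$ and has at most $j$ points of $[U]$ and at most $D$ points of $\mathbb F_2^D$. The VC dimension is thus at most $j+D$.

**The Sources.** Put $\gamma=8\varepsilon$, $\lambda=\gamma/(s+1)$ and $\rho=\lambda(U-j')/2$. By (2), $\rho\le1/8$. The instance indexed by $(\sigma,\theta)$ has the following sources.

- For each $a\in[U]$, *gate $a$* returns the point $a$ with a label of mean $1/2$.
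- For each $j'$-subset $B\subseteq[U]$, *test $B$* follows the table below. It is *planted* if $|\sigma\setminus B|\le s$.
- There are $m-j$ *noise sources*, which return $x_0$ with a fair label.
- All remaining sources return $(x_0,+1)$.

| Probability | Example returned by test $B$ |
|---|---|
| $\lambda/2$ for each $a\in[U]\setminus B$ | $(a,-1)$ |
| $1/2-\gamma+\rho$ | $(x_0,+1)$ |
| $1/4+\gamma-2\rho$ | $x_0$ with a fair label |
| $1/4$ | uniform $x\in\mathbb F_2^D$, with label mean $4\gamma\chi_\theta(x)$ if $B$ is planted and $0$ otherwise |

Pairing each subset with its complement in this way echoes the extremal example for the set-pair inequality of Bollobás (1965).

Write $\hat f(\theta)\triangleq2^{-D}\sum_{x\in\mathbb F_2^D}f(x)\chi_\theta(x)$.

**Lemma 4.** In each such instance, $\mathrm{OPT}_m\le1/4$. Moreover, every predictor with $V_{m-j+j'}(f)\le1/4+\varepsilon$ satisfies $\hat f(\theta)\ge1/2$.

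**Lemma 5.** Draw $\sigma$ and $\theta$ uniformly and independently, and suppose that each test is planted with probability at most $q$. If a learner with a budget of $n$ examples achieves $\hat f(\theta)\ge1/2$ with probability at least $2/3$, then
$$n\ge\frac{D}{9(32\varepsilon)^2q}.$$

The proofs are in Appendices E and F. Taking $j'=j$ and $s=0$ plants exactly one test and leads to the following result (Appendix G).

**Theorem 2 (Lower bound).** Let $m\le k/2$. Then $n^*\ge ck/\varepsilon^2$. If also $d\ge\max\{32,2\log_2k\}$, then
$$n^*\ge\frac{cd}{\varepsilon^2}\min\left\{k,\ \max_{j\le m}\binom{\lfloor1/(32\varepsilon)\rfloor}{j}\right\}.$$

**Corollary 2.1.** Let $m\le k/2$ and $\ell=\lceil\log_2k\rceil$.

(a) Uniformly in all parameters,
$$\tilde\Omega\!\left(\frac{k+d\min\{k,(64\ell\varepsilon)^{-m}\}}{\varepsilon^2}\right)\le n^*\le\tilde O\!\left(\frac{k+d\min\{k,(8/\varepsilon)^{m}\}}{\varepsilon^2}\right).$$

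(b) For each fixed $m$, $n^*=\tilde\Theta\big((k+d\min\{k,\varepsilon^{-m}\})/\varepsilon^2\big)$.

(c) If $m\ge\ell$, $\varepsilon\le1/(64\ell)$ and $d\ge\max\{32,2\ell\}$, then $n^*=\Theta(kd/\varepsilon^2)$.

### 4.2 On Excluding More Sources than the Benchmark

Theorem 2 gives the learner and the benchmark the same number of outliers, and its bound stops growing once $m$ is of order $1/\varepsilon$. Taking $j'=bm$ and allowing $s>0$ removes both restrictions when $k$ is large (Appendix H).

**Theorem 3.** Let $m,b\ge1$ and $\kappa=\min\{m,\ln(1/\varepsilon)\}$. Suppose that $64b\varepsilon\kappa<1$, $d\ge\max\{32,2m\}$ and $k\ge(b\varepsilon)^{-bm}$. Then
$$n_b^*\ge\frac{cd}{\varepsilon^2}\left(\frac1{350\,b\,\varepsilon\,\kappa}\right)^m .$$

**Remark 1.** The bases in Theorems 1 and 3 differ by a factor $O(\kappa)$. For every fixed $b$, the cost is exponential in $m$ even at a sufficiently small constant $\varepsilon$.

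## 5. Conclusion

For a shared classifier in the agnostic setting, each tolerated outlier multiplies the $d/\varepsilon^2$ term by about $1/\varepsilon$, until the cost of learning every source separately is reached. Lacing mixtures explain this factor: a mixture that fails to lace is only guaranteed to put mass of order $\varepsilon$ on the remaining outliers.

Our bounds match up to logarithmic factors for every fixed $m$. For growing $m$, a logarithmic gap in the base remains. The lower bounds are worst-case over classes, and we have treated only equally weighted sources.

## A. Proof of Lemma 1

The error of $h_*$ is at most $V_m(h_*)$ outside $E_*$ and at most $1$ on $E_*$. Hence $L_w(h_*)\le V_m(h_*)+\xi$.

Since $|E|\le bm$ and $f$ is a convex combination of hypotheses,
$$V_{bm}(f)\le\max_{z\notin E}L_z(f)\le\min_hL_w(h)+\xi\le L_w(f)+\xi .$$
So $w$ is a $\xi$-lacing mixture, which gives
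$$V_{bm}(f)-V_m(h_*)\le L_w(f)-L_w(h_*)+2\xi .$$
Finally, $w(E)=0$ implies $L_w(f)\le\max_{z\notin E}L_z(f)\le L_w(h_*)+\xi$. ∎

## B. Proof of Lemma 2

Fix $h$ and put
$$Y_z=\max_{n_0\le n\le n_0+M}n\big(\hat L_{z,n}(h)-L_z(h)\big)^2 .$$
By Hoeffding's inequality, each term in the maximum exceeds $u$ with probability at most $2e^{-2u}$. Its exponential therefore has mean at most $1+\int_0^\infty2e^{-u}\,du=3$. It follows that $\mathbb Ee^{Y_z}\le3(M+1)$.

With $a=\ln(3k(M+1))$, we get
$$\mathbb Ee^{(Y_z-a)_+}\le1+e^{-a}\,\mathbb Ee^{Y_z}\le1+1/k .$$
The $Y_z$ are independent, so $\mathbb E\exp\sum_z(Y_z-a)_+\le e$. Apply Markov's inequality and a union bound over the at most $\Pi$ restrictions. With probability at least $19/20$, every $h$ satisfies
$$\sum_z(Y_z-a)_+\le1+\ln(20\Pi).$$
On this event, Jensen's inequality gives, for every $h$ and $w$,
$$\big(\hat L_w(h)-L_w(h)\big)^2\le\sum_z\frac{w(z)Y_z}{n_0+Mw(z)}\le\frac a{n_0}+\frac{\sum_z(Y_z-a)_+}M\le\eta^2 .\qquad∎$$

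## C. Proof of Lemma 3

Write $g(w)=\min_hL_w(h)$. Accuracy of the pool gives
$$L_{w_t}(h_t)\le g(w_t)+2\eta .\tag{3}$$
Both $w_t$ and $h_t$ are determined by the feedback before round $t$. Conditionally on that feedback, $\ell_t(z)$ has mean $L_z(h_t)$.

Define $\Phi_t=\ln\sum_{z\notin E}\exp(\eta\sum_{\tau<t}\ell_\tau(z))$. Then $\Phi_1\le\ln k$, and Hoeffding's lemma gives
$$\Phi_{t+1}-\Phi_t\le\eta\langle w_t,\ell_t\rangle+\eta^2/8 .\tag{4}$$

**Part (i).** For $z\notin E$ we have $\Phi_{T+1}\ge\eta\sum_t\ell_t(z)$. Summing (4) yields
$$\frac1T\sum_t\big(\ell_t(z)-\langle w_t,\ell_t\rangle\big)\le\frac{\ln k}{\eta T}+\frac\eta8\le\frac{9\eta}8 .$$
The summands lie in $[-1,1]$ and have conditional means $L_z(h_t)-L_{w_t}(h_t)$. By the Azuma–Hoeffding inequality, the average of these means exceeds the left side by more than $2\eta$ with probability at most $e^{-2T\eta^2}\le\delta/k$.

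Take a union bound over $z$ and apply (3). With probability at least $1-\delta$, all $z\notin E$ and $h\in\mathcal H$ satisfy
$$L_z(f)\le\frac1T\sum_tg(w_t)+6\eta\le\frac1T\sum_tL_{w_t}(h)+6\eta=L_w(h)+6\eta .$$

**Part (ii).** Let $w^\circ$ maximize $g$ among probability vectors vanishing on $E$. Put $v=g(w^\circ)$ and $\Delta_t=v-\mathbb Eg(w_t)\ge0$. By (3) and (4),
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\eta(v-\Delta_t+3\eta).\tag{5}$$
Also, $\mathbb E\Phi_{T+1}\ge\eta\sum_t\mathbb E\langle w^\circ,\ell_t\rangle\ge\eta Tv$. Summing (5) gives $\eta\sum_t\Delta_t\le\ln k+3\eta^2T$. So the numbers $a_t\triangleq\eta(\Delta_t+3\eta)$ satisfy
$$\sum_ta_t\le\Gamma\triangleq\ln k+6\eta^2T .$$

For $s<t\le T$, the definition of the weights gives
$$\mathrm{KL}(w_s\|w_t)=\Phi_t-\Phi_s-\eta\sum_{\tau=s}^{t-1}\langle w_s,\ell_\tau\rangle .$$
For $\tau\ge s$ we have $\mathbb E\langle w_s,\ell_\tau\rangle=\mathbb EL_{w_s}(h_\tau)\ge v-\Delta_s$. Combining this with (5) and the Hellinger–KL inequality,
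$$\mathbb E\|\sqrt{w_s}-\sqrt{w_t}\|_2^2\le\mathbb E\,\mathrm{KL}(w_s\|w_t)\le(t-s)a_s .\tag{6}$$

We now use the dyadic chaining of the Rademacher–Menshov inequality, with a random shift. Let $J=\lceil\log_2T\rceil$, and draw $o$ uniformly from $\{0,\dots,2^J-1\}$, independently of everything else. For $0\le i\le J$, a *level-$i$ link* is a pair $(s,\min\{s+2^i,T\})$ with $1\le s<T$ and $s\equiv o\pmod{2^i}$.

Every $t\in[T]$ reaches $T$ using at most one link per level. Indeed, suppose that the current position $s<T$ is congruent to $o$ modulo $2^i$. If $i<J$, follow its level-$i$ link unless $s\equiv o\pmod{2^{i+1}}$. The new position is $T$ or is congruent to $o$ modulo $2^{i+1}$. If $i=J$, its link ends at $T$.

By Cauchy–Schwarz, for every $z$,
$$\max_tw_t(z)\le2w_T(z)+2(J+1)\sum_{i=0}^J\ \sum_{\text{level-}i\text{ links }(s,s')}\big(\sqrt{w_s(z)}-\sqrt{w_{s'}(z)}\big)^2 .$$
Sum over $z$ and take expectations. A given $s<T$ starts a level-$i$ link with probability $2^{-i}$, and by (6) that link contributes at most $2^ia_s$. Each level thus contributes at most $\Gamma$, for a total of $2+2(J+1)^2\Gamma=W$. ∎

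## D. Proof of Theorem 1

Put $N=(8/(b\varepsilon))^m$. If $N>k$, the claim follows from (1). Assume $N\le k$, so that $m\le\log_8k$.

**Reduction to finitely many restrictions.** For each source, consider a hidden list of $n_1=\lceil C(d+\ln(20k))/\eta^2\rceil$ independent examples. Let $\mathcal D'_z$ be uniform on the list of source $z$. By (F2), with probability at least $19/20$, the errors under $\mathcal D'_z$ and $\mathcal D_z$ differ by at most $\eta$ for all $z$ and all hypotheses. The same then holds for their convex combinations.

To sample from $\mathcal D'_z$, choose a uniform position in the list, and request a real example only if that position is new. Each simulated example costs at most one real example. Given the lists, the simulated examples are independent draws from the $\mathcal D'_z$, and (F1) permits $\Pi=(kn_1+1)^d$.

We run Algorithm 1 on these simulated sources. From now on we condition on the lists and take all errors, $h_*$ and $E_*$ with respect to the $\mathcal D'_z$. Passing back to the true sources adds at most $2\eta$ to the excess VaR.

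**All calls return equilibria.** Put $\xi=6\eta$. By Lemma 2, the pool is accurate with probability at least $19/20$; condition on such a pool. The set $E$ used at stage $i$ of a trial depends only on the pool, on $F_0,\dots,F_{i-1}$ and on that trial's own randomness. It is therefore independent of $F_i$, and Lemma 3 applies to the call. All $R(m+1)$ calls return $\xi$-equilibria except with probability $R(m+1)\delta=1/20$.

**Some call returns a lacing mixture.** Condition also on the feedback sets, which makes the trials independent. Say that a call is *good* if its output satisfies $w(E_*)\le\xi$. After a call that is not good, the $b$ draws add a new member of $E_*$ to $E$ with probability at least
$$p\triangleq1-(1-\xi)^b\ge b\xi/2\ge b\varepsilon/8 .$$
Here we used $w(E)=0$ and $b\xi\le1$.

In one trial, let $A_i$ be the event that a call before stage $i$ was good, or that $|E\cap E_*|\ge i$ at the start of stage $i$. Then $A_0$ is certain, and $\Pr(A_{i+1}\mid A_i)\ge p$ for $i<m$. On $A_m$, either an earlier call was good, or $E\supseteq E_*$ and the last call is good.

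So a trial contains a good call with probability at least $p^m\ge1/N$. All trials fail to contain one with probability at most $e^{-R/N}\le e^{-3}<1/20$. By Lemma 1, a good call that returns a $\xi$-equilibrium stores a predictor with excess VaR at most $18\eta$.

**Validation.** By Hoeffding's inequality, all validation estimates are within $\eta$ of their means except with probability $2kR(m+1)e^{-2T\eta^2}\le1/20$. The selected predictor then has excess VaR at most $20\eta$ on the simulated sources. On the true sources, it has excess at most $22\eta=\varepsilon$.

**Number of examples.** Feedback and validation use $(m+2)kT$ examples. The number of pool entries read is at most
$$k(n_0+1)+M\sum_{\text{calls}}\sum_z\max_tw_t(z).$$
Given an accurate pool, Lemma 3(ii) and Markov's inequality bound this by $k(n_0+1)+20MR(m+1)W$, except with probability $1/20$. We abort if this budget would be exceeded.

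The six failure events (lists, pool, equilibria, good call, validation, budget) have total probability at most $6/20<1/3$.

With $\Lambda=\ln(kd/\varepsilon)$, we have
$$m+1=O(\Lambda),\quad R\le4N,\quad n_0,T=O(\Lambda/\varepsilon^2),\quad M=O(d\Lambda/\varepsilon^2),\quad W=O(\Lambda^3).$$
The total number of examples is $O((k\Lambda^2+Nd\Lambda^5)/\varepsilon^2)$. ∎

## E. Proof of Lemma 4

Put $u_a=(1-f(a))/2$. Gate $a$ has score $1/2-u_a$. Let $I_B$ indicate that test $B$ is planted. From the table,
$$\begin{aligned}S_B(f)&=\Big(\tfrac12-\gamma+\rho\Big)f(x_0)-\frac\lambda2\sum_{a\in[U]\setminus B}f(a)+\gamma I_B\hat f(\theta)\\&\le\tfrac12-\gamma+\lambda\sum_{a\in[U]\setminus B}u_a+\gamma I_B\hat f(\theta),\end{aligned}\tag{7}$$
with equality when $f(x_0)=1$.

Take $f=h_{\sigma,\theta}$. Its score on test $B$ is $1/2-\gamma+\lambda|\sigma\setminus B|+\gamma I_B$. This is at least $1/2$, because either $I_B=1$ or $|\sigma\setminus B|\ge s+1$. Its error exceeds $1/4$ only on the $j$ gates in $\sigma$ and the $m-j$ noise sources. Hence $\mathrm{OPT}_m\le1/4$.

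Now suppose that $V_{m-j+j'}(f)\le1/4+\varepsilon$. Call a source *violated* if its score is below $1/2-2\varepsilon$. At most $m-j+j'$ sources are violated, and these include all $m-j$ noise sources. If $G$ is the set of violated gates, then $|G|\le j'$ and at most $j'-|G|$ tests are violated.

Since $U>j'$, the number of tests $B\supseteq G$ is
$$\binom{U-|G|}{j'-|G|}\ge j'-|G|+1 .$$
So some test $B\supseteq G$ is not violated. Every $a\in[U]\setminus B$ has $u_a\le2\varepsilon$, and therefore $\lambda\sum_{a\in[U]\setminus B}u_a\le2\varepsilon\lambda U\le\gamma/16$. As $2\varepsilon=\gamma/4$, inequality (7) yields
$$I_B\hat f(\theta)\ge1-\tfrac14-\tfrac1{16}>\tfrac12 .\qquad∎$$

## F. Proof of Lemma 5

We use the standard second-moment method for mixtures (Ingster and Suslina, 2003). Put $\beta=4\gamma=32\varepsilon$ and $K=\lfloor D/(3\beta^2)\rfloor$.

Realize the experiment with one infinite i.i.d. tape $(x_i,y_i)_{i\ge1}$, where $x_i$ is uniform on $\mathbb F_2^D$ and $\mathbb E[y_i\mid x_i]=\beta\chi_\theta(x_i)$. Whenever a planted test uses the last row of the table, it returns the next tape entry. All other randomness is independent of $\theta$ and the tape. Let $\nu$ count the tape entries read, and call this law $P$.

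Let $Q$ be the same experiment with fair labels on the tape. Under $Q$, no source distribution depends on $(\sigma,\theta)$, so the learner's transcript and output are independent of $(\sigma,\theta)$. Consequently,
$$\mathbb E_Q\nu\le qn,\qquad Q\big(\hat f(\theta)\ge\tfrac12\big)\le4\cdot2^{-D}.\tag{8}$$
The second bound holds because, by Parseval's identity, at most four Fourier coefficients of $f$ can reach $1/2$.

Given $\theta$, the likelihood ratio of the first $K$ tape entries is $\Lambda_\theta=\prod_{i\le K}(1+\beta y_i\chi_\theta(x_i))$. Orthogonality of the parities gives
$$\mathbb E_Q[\Lambda_\theta\Lambda_{\theta'}]=\big(1+\beta^2\mathbf 1\{\theta=\theta'\}\big)^K .$$
Thus $\mathbb E_Q\Lambda_\theta^2\le e^{D/3}\le2^{D/2}$. The average $\bar\Lambda=2^{-D}\sum_\theta\Lambda_\theta$ has mean $1$ and variance at most $2^{-D/2}$ under $Q$.

The event $\{\nu>K\}$ is determined by the first $K$ tape entries and by randomness independent of $\theta$. So, by Markov's inequality and (8),
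$$P(\nu>K)=\mathbb E_Q[\bar\Lambda\,\mathbf 1\{\nu>K\}]\le\frac{qn}{K+1}+2^{-D/4}.$$
On $\{\nu\le K\}$, the output also depends on the tape only through these entries. Cauchy–Schwarz and (8) give
$$P\big(\nu\le K,\ \hat f(\theta)\ge\tfrac12\big)\le\sqrt{2^{D/2}\cdot4\cdot2^{-D}}=2\cdot2^{-D/4}.$$
Adding the two bounds and using $D\ge16$, we obtain $2/3\le qn/(K+1)+3/16$. Hence $n\ge(K+1)/(3q)\ge D/(9\beta^2q)$. ∎

## G. Proof of Theorem 2 and Its Corollary

### G.1 The Term Proportional to $d$

Put $U_0=\lfloor1/(32\varepsilon)\rfloor$ and $N_U=\max_{j\le m}\binom Uj$. Then $N_1=1$, and Pascal's identity gives $N_{U+1}\le2N_U$.

If $m=0$, take $U=1$. Otherwise, take the largest $U\in[U_0]$ with $N_U\le k/4$. In both cases,
$$U\le N_U\le k/4,\qquad N_U\ge\min\{k/8,N_{U_0}\}.$$

Set $j=j'=\min\{m,\lfloor U/2\rfloor\}$, $s=0$ and $D=d-j$. Then $2^j\le\binom Uj=N_U\le k$, so $D\ge d/2\ge16$. Also $m-j+U+N_U\le k$, so (2) holds.

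Only the test $B=\sigma$ is planted, so we may take $q=1/N_U$. By Lemma 4, success implies $\hat f(\theta)\ge1/2$. Lemma 5 now gives $n^*\ge cdN_U/\varepsilon^2$.

### G.2 The Term Proportional to $k$

Let $\mathcal X=\{x_0,x_1\}$, and let $\mathcal H$ consist of the two classifiers with $h(x_0)=1$. Include $m$ noise sources. Each of the other $k-m$ sources, called *candidates*, gives mass $3/4$ to $x_0$ and $1/4$ to $x_1$.

In the reference instance $Q$, every candidate has label means $(2/3,\,0)$ at $(x_0,x_1)$. The instance $P_{z,\pm}$ changes the means of candidate $z$ to $(2/3-16\varepsilon/3,\,\pm16\varepsilon)$. Its score becomes
$$(1/2-4\varepsilon)f(x_0)\pm4\varepsilon f(x_1).$$
Here $\mathrm{OPT}_m\le1/4$, and the noise sources use up all $m$ exclusions. Success therefore forces $\pm f(x_1)\ge1/2$. So the laws of a successful learner's transcript and output under $P_{z,+}$ and $P_{z,-}$ are at total variation distance at least $1/3$.

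Two distributions on $\{\pm1\}$ with means $a,a'\in[-2/3,2/3]$ have KL divergence at most $(a-a')^2/(1-a'^2)\le\frac95(a-a')^2$. One example from $z$ thus contributes at most $154\varepsilon^2$ to $\mathrm{KL}(Q\|P_{z,\pm})$.

Choose a candidate $z$ that is sampled at most $n/(k-m)$ times in expectation under $Q$. The chain rule, Pinsker's inequality and the triangle inequality give
$$\frac13\le2\sqrt{\frac{77\varepsilon^2n}{k-m}} .$$
Since $k-m\ge k/2$, we conclude that $n\ge ck/\varepsilon^2$. ∎

### G.3 Corollary 2.1

We claim that $N_{U_0}\ge\min\{k,(64\ell\varepsilon)^{-m}\}$. This is trivial if $m=0$ or $64\ell\varepsilon>1$. Otherwise $U_0\ge2\ell$ and $U_0\ge1/(64\varepsilon)$, and there are two cases.

- If $m\ge\ell$, then $N_{U_0}\ge\binom{2\ell}{\ell}\ge k$.
- If $m<\ell$, then $N_{U_0}\ge(U_0/m)^m\ge(64\ell\varepsilon)^{-m}$.

Theorem 2 now gives the lower bound in (a) when $d\ge\max\{32,2\log_2k\}$. For smaller $d$, we have $dk=O(k\log k)$, so the bound $ck/\varepsilon^2$ suffices. The upper bound in (a) is Theorem 1.

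Part (b) follows from (a), because $8^m$ and $(64\ell)^m$ are at most polylogarithmic for fixed $m$. Part (c) follows from the first case above, Theorem 2 and (1). ∎

## H. Proof of Theorem 3

Set
$$j=m,\quad j'=bm,\quad s=\lceil m/\kappa\rceil-1,\quad U=\left\lfloor\frac{s+1}{32\varepsilon}\right\rfloor,\quad D=d-m,\quad r=\frac1{64b\varepsilon\kappa}.$$

We first check (2). Since $U\ge(s+1)/(64\varepsilon)\ge rbm$ and $r>1$, we have $U>j'$. Since $s+1\le m$, we also have $U\le m/(32\varepsilon)$. Therefore
$$U+\binom U{bm}\le2\binom U{bm}\le2\left(\frac e{32b\varepsilon}\right)^{bm}\le(b\varepsilon)^{-bm}\le k .$$
Moreover, $D\ge d/2\ge16$.

Test $B$ is planted exactly when it contains at least $m-s$ elements of $\sigma$. A union bound over the choice of these elements shows that this has probability at most
$$\binom ms\left(\frac{bm}U\right)^{m-s}\le2^mr^{s-m}.$$
If $\kappa=m$, then $s=0$. Otherwise $s\le m/\ln(1/\varepsilon)$. As $1<r\le1/\varepsilon$, both cases give $r^s\le e^m$. We may thus take
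$$q=(2e/r)^m\le(350\,b\varepsilon\kappa)^m .$$

Finally, $m-j+j'=bm$, so by Lemma 4 success implies $\hat f(\theta)\ge1/2$. Lemma 5 then gives the stated bound. ∎
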